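\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\cH{\mathcal{H}}
\newcommand\cI{\mathcal{I}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cS{\mathcal{S}}
\newcommand\bH{\boldsymbol{H}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\renewcommand\L{\mathbb{L}}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newcommand\Corth{\cC_{\mathrm{orth}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Primal Condition \\ for Approachability with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
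With partial monitoring, approachable convex sets have a dual characterization, due to Perchet, and a primal one, due to Mannor, Perchet and Stoltz. The latter was deduced from the former, whose proof relies on calibration, together with a Lipschitz property of the sets of compatible payoffs. We give a short proof of both characterizations from textbook facts. Linear programming duality bounds the hidden payoffs from above by linear functions of the distributions of the signals. The player estimates these bounds without bias from a single signal and applies Blackwell's strategy to the estimates. The primal and dual conditions then differ only by two exchanges of quantifiers. We also determine for which unbounded sets the primal characterization holds without truncating the target.
\end{abstract}

\section{Introduction}

\citet{Bla56} described in two ways the closed convex sets toward which a player can drive his average vector payoff. The dual condition asks for a good reply to each mixed action of the opponent. The primal condition asks that each half-space containing the target be enforceable in one shot.

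Both conditions extend to games in which the player only receives random signals. \citet{Per11} extended the dual one. \citet[Theorem~3]{MPS} extended the primal one, with half-spaces taken in a space of support functions. The subject of this paper is a simpler proof of the latter theorem. Much of its difficulty lies in Perchet's theorem, so we prove that result too.

The obstacle is that the worst payoff compatible with the signals is a non-linear function of their distribution, so it cannot in general be estimated without bias from one signal. It is, however, the value of a linear program. Each feasible point of the dual program gives a \emph{linear} upper bound on it, valid whatever the opponent does. We let the player choose such a bound along with his mixed action, which puts him back in Blackwell's setting.

\paragraph{Outline.}
Section~\ref{sec:model} presents the model and three classical tools. Section~\ref{sec:related} compares our argument with the earlier ones. Section~\ref{sec:dual} proves the dual characterization. Section~\ref{sec:primal} proves the primal one and then discusses unbounded sets, orthants and polytopes. The appendix recalls the proofs of two of the tools.

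\section{Model and preliminaries}
\label{sec:model}

\subsection*{Model and notation}

A game $(r,H)$ is given by finite action sets $\cI$ and $\cJ$, a finite set of signals $\cH$, payoffs $r:\cI\times\cJ\to\R^d$ and a signaling structure $H:\cI\times\cJ\to\Delta(\cH)$. We extend $r$ bilinearly to mixed actions and set $M=\max_{i,j}\|r(i,j)\|$, for the Euclidean norm.

At stage $n$ the player and Nature independently draw $i_n\sim x_n\in\Delta(\cI)$ and $j_n\sim y_n\in\Delta(\cJ)$. The payoff is $r_n=r(i_n,j_n)$, and a signal $s_n\sim H(i_n,j_n)$ is drawn. A strategy of the player gives $x_n$ as a function of $(i_t,s_t)_{t<n}$. A strategy of Nature gives $y_n$ as a function of $(i_t,s_t,j_t)_{t<n}$. We write $\E_n$ for the expectation given $(i_t,s_t,j_t)_{t\leq n}$.

Let $\bH$ be the matrix with rows indexed by $\cI\times\cH$ and columns indexed by $\cJ$, whose entry in row $(i,s)$ and column $j$ is the probability of $s$ under $H(i,j)$. The vector $\bH y$ is called the \emph{flag} of $y\in\Delta(\cJ)$. The mixed actions with the same flag as $y$ form the compact set
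\begin{equation}
\label{eq:fiber}
[y]=\bigl\{y'\in\Delta(\cJ):\ \bH y'=\bH y\bigr\}
=\bigl\{v\in\R_+^{\cJ}:\ \bH v=\bH y\bigr\}.
\end{equation}
The second equality holds because $\sum_s(\bH v)(i,s)=\sum_j v_j$ for each $i$. The set of \emph{compatible payoffs} is $r(x,[y])=\{r(x,y'):y'\in[y]\}$. It is denoted by $\overline m(x,\bH(y))$ in \citet{MPS}.

For vectors, $a\preccurlyeq b$ and $a\prec b$ mean that the weak, respectively strict, inequality holds in every coordinate. In such inequalities a number stands for a constant vector. The coordinate-wise positive part of $a$ is $a^+$. Averages are written $\overline a_n=(a_1+\dots+a_n)/n$, and $d_\cC$ is the distance to $\cC$.

\subsection*{Approachability and three classical tools}

A set $\cC\subseteq\R^d$ is \emph{$(r,H)$--approachable} if for each $\varepsilon>0$ there are a strategy of the player and an integer $N$ such that, against every strategy of Nature,
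\begin{equation}
\label{eq:def}
\P\bigl\{\exists\,n\geq N:\ d_\cC(\overline r_n)\geq\varepsilon\bigr\}\leq\varepsilon.
\end{equation}

Besides the separation of a point from a closed convex set, we use the following facts. The first is a form of the minimax theorem of \citet{Kne52} and \citet{Fan53}. It requires no topology on the second variable.

\begin{lemma}[minimax]
\label{lm:minimax}
Let $X$ be a non-empty compact convex subset of a Euclidean space, and $Z$ a convex subset of a real vector space. Let $G:X\times Z\to\R$ be convex and continuous in $x$, and concave in $z$. Then
\[
\forall z,\ \exists x,\ \ G(x,z)\leq0
\qquad\Longleftrightarrow\qquad
\exists x,\ \forall z,\ \ G(x,z)\leq0.
\]
\end{lemma}

The second is the duality theorem of linear programming \citep[Section~7.4]{Sch86}.

\begin{lemma}[duality]
\label{lm:lp}
If the maximum of $\langle c,v\rangle$ over $\{v\succcurlyeq0:Av=b\}$ exists, then it equals $\langle w,b\rangle$ for some vector $w$ with $A^{\top}w\succcurlyeq c$.
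\end{lemma}

The third is the convergence argument of \citet{Bla56}, written for the negative orthant.

\begin{lemma}[Blackwell's bound]
\label{lm:blackwell}
Let $S_n=V_1+\dots+V_n$, where the random vectors $V_n$ are adapted and $\|V_n\|\leq B$. If $\langle S_n^+,\E_nV_{n+1}\rangle\leq0$ for all $n\geq0$, then for all $N\geq1$,
\[
\P\bigl\{\forall\,n\geq N,\ \ \overline V_n\prec1\bigr\}\geq1-2B^2/N.
\]
\end{lemma}

\section{Related literature and the objective of this paper}
\label{sec:related}

\subsection*{Earlier proofs}

\paragraph{Concerning the primal characterization.}
Running Blackwell's strategy on upper bounds of the payoffs goes back to \citet{Koh75} and was developed by \citet{MPS}. The lifting by support functions comes from the latter paper. Its proof of the primal characterization takes the dual one as given. In one direction it applies a minimax theorem, after deriving the Lipschitz continuity of the compatible payoffs from a piecewise linear representation obtained in \citet{MPS11}. In the other it separates two sets of functions with the help of the Arzel\`a--Ascoli theorem.

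\paragraph{Concerning the dual characterization.}
The proof of \citet{Per11} invokes the existence of internally consistent strategies under partial monitoring \citep{LS16,Per10}, which Perchet obtains by calibration. \citet{MPS11,MPS14} use set-valued approachability, piecewise linear liftings and play in blocks. \citet{PQ13} lift the game to a space of probability measures. The closest construction to ours is that of \citet{KP17}, who obtain optimal rates for polytopes. They already feed one-stage unbiased estimates to Blackwell's strategy, in an auxiliary game built from a polyhedral decomposition of the set of flags.

\paragraph{Concerning the estimates.}
In regret minimization, \citet{PS01} and \citet{CLS06} assume that the payoffs are linear functions of the flag, and estimate them by importance weighting. Inequality~\eqref{eq:adm} below is a one-sided version of this assumption, which can be met in every game. The idea of choosing the mixed action and the estimation function jointly at each stage is that of exploration by optimisation \citep{LS20}. \citet{Lat22} applies it to Rustichini's regret.

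\subsection*{Objectives and technical content of the paper}

We make two simplifications. The main one is Step~2 of the proof of Proposition~\ref{pr:dual}, where duality and compactness yield finitely many linear upper bounds on the payoffs. Each bound is valid against \emph{all} actions of Nature, so the player never needs to forecast the flag or to locate it in a cell. This removes calibration, blocks and polyhedral decompositions.

The second is to obtain both implications between the dual and primal conditions from Lemma~\ref{lm:minimax}. One of its two applications is the minimax step of \citet{MPS}, for which no Lipschitz property in $y$ turns out to be needed. The other replaces their compactness and separation argument. At no point do we use any continuity of $y\mapsto[y]$.

The necessity of the dual condition is proved as in \citet{Per11}. Our object is the characterization itself, and we make no claim about rates or computational cost.

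\section{Dual approachability of general convex sets}
\label{sec:dual}

The following statement is the theorem of \citet{Per11}.

\begin{proposition}
\label{pr:dual}
In any game $(r,H)$, a non-empty closed convex set $\cC\subseteq\R^d$ is approachable if and only if
\begin{equation}
\label{eq:dual}
\forall\,y\in\Delta(\cJ),\ \exists\,x\in\Delta(\cI),\qquad r(x,[y])\subseteq\cC.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\cC$ is approachable and fix $y$. Given $\varepsilon>0$, take a strategy and an integer $N$ satisfying~\eqref{eq:def}, and let Nature play the same $y'\in[y]$ at all stages. The law of $(i_t,s_t)_{t\geq1}$ depends on $y'$ only through its flag. Hence $x^\varepsilon=\E[\overline x_N]$ is the same for all $y'\in[y]$, and $\E[\overline r_N]=r(x^\varepsilon,y')$. By Jensen's inequality,
\[
\forall\,y'\in[y],\qquad
d_\cC\bigl(r(x^\varepsilon,y')\bigr)\leq\E\bigl[d_\cC(\overline r_N)\bigr]
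\leq\varepsilon+\varepsilon\bigl(M+d_\cC(0)\bigr).
\]
Any cluster point $x$ of $x^\varepsilon$ as $\varepsilon\to0$ therefore satisfies $r(x,[y])\subseteq\cC$.

Conversely, assume~\eqref{eq:dual} and fix $\varepsilon>0$.

\medskip
\emph{Step 1: finitely many inequalities.}
The set of points $\omega$ with $\|\omega\|\leq M$ and $d_\cC(\omega)\geq\varepsilon$ is compact. If it is empty, there is nothing to prove. For each of its points, some affine function is negative on $\cC$ and larger than $2$ in a neighborhood of that point. A finite subcover gives an affine map $T=(T_1,\dots,T_K):\R^d\to\R^K$ such that $T\prec0$ on $\cC$ and
\begin{equation}
\label{eq:T}
\|\omega\|\leq M\ \ \text{and}\ \ T(\omega)\preccurlyeq2
\qquad\Longrightarrow\qquad d_\cC(\omega)<\varepsilon.
\end{equation}

\medskip
\emph{Step 2: linear upper bounds.}
Consider pairs $(x,F)$, where $x\in\Delta(\cI)$ and $F$ is a matrix with columns $F(i,s)\in\R^K$ indexed by $\cI\times\cH$. Call such a pair \emph{admissible} if $x$ has full support and
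\begin{equation}
\label{eq:adm}
\forall\,y'\in\Delta(\cJ),\qquad T\bigl(r(x,y')\bigr)\preccurlyeq F\bH y'.
\end{equation}
The admissible pairs form a convex set. We claim that for each $y\in\Delta(\cJ)$, one of them satisfies $F\bH y\prec0$.

Indeed, \eqref{eq:dual} gives an $x$ such that
\[
\max_{y'\in[y]}T_k\bigl(r(x,y')\bigr)<0\qquad\text{for }k=1,\dots,K.
\]
These strict inequalities survive a small change of $x$, so we may take $x$ with full support. By~\eqref{eq:fiber}, and since $T_k$ is affine, the $k$--th maximum is a linear program as in Lemma~\ref{lm:lp}, with $A=\bH$, $b=\bH y$ and $c_j=T_k(r(x,j))$. Take the resulting vector $w$ as the $k$--th row of $F$. The inequalities $\bH^\top w\succcurlyeq c$ give~\eqref{eq:adm}, and the inequalities $\langle w,\bH y\rangle<0$ give $F\bH y\prec0$. This proves the claim.

The relatively open sets $\{y:F\bH y\prec0\}$ thus cover $\Delta(\cJ)$. Extract a finite subcover and let $\cA$ be the convex hull of the corresponding pairs. Then $\cA$ is a compact convex set of admissible pairs, and
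\begin{equation}
\label{eq:cover}
\forall\,y\in\Delta(\cJ),\ \exists\,(x,F)\in\cA,\qquad F\bH y\preccurlyeq0.
\end{equation}

\medskip
\emph{Step 3: the strategy.}
At each stage $t$ the player selects a pair $(x_t,F_t)\in\cA$, draws $i_t\sim x_t$, observes $s_t$ and records
\[
Z_t=\frac{F_t(i_t,s_t)}{x_t(i_t)}\in\R^K.
\]
The pair for stage $n+1$ is chosen so that
\begin{equation}
\label{eq:choice}
\forall\,y\in\Delta(\cJ),\qquad
\bigl\langle(Z_1+\dots+Z_n)^+,\ F_{n+1}\bH y\bigr\rangle\leq0.
\end{equation}
Such a pair exists by~\eqref{eq:cover} and Lemma~\ref{lm:minimax}, applied on $\cA\times\Delta(\cJ)$.

\medskip
\emph{Step 4: convergence.}
Fix any strategy of Nature and put $D_t=T(r_t)-Z_t$. Given the past, $(i_{n+1},s_{n+1})$ equals $(i,s)$ with probability $x_{n+1}(i)\,(\bH y_{n+1})(i,s)$. Together with~\eqref{eq:adm}, this gives
\[
\E_nZ_{n+1}=F_{n+1}\bH y_{n+1}
\qquad\text{and}\qquad
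\E_nD_{n+1}\preccurlyeq0.
\]
By these relations and~\eqref{eq:choice}, the vectors $V_t=(Z_t,D_t)\in\R^{2K}$ satisfy the inequality required in Lemma~\ref{lm:blackwell}. Their norms are at most a constant $B$ independent of Nature's strategy, because on $\cA$ the matrices $F$ are bounded and the weights $x(i)$ are bounded away from $0$. So, with probability at least $1-2B^2/N$,
\[
\forall\,n\geq N,\qquad T(\overline r_n)=\overline Z_n+\overline D_n\prec2.
\]
In view of~\eqref{eq:T}, any $N\geq2B^2/\varepsilon$ gives~\eqref{eq:def}.
\end{proof}

\section{Primal approachability of general convex sets}
\label{sec:primal}

The support function of $\cC$ is $\phi_\cC(u)=\sup_{c\in\cC}\langle c,u\rangle$. Let $\mu$ be a finite Borel measure on the unit sphere $\cS$ of $\R^d$. The lifted target set and the lifted payoff function are
\begin{align*}
\Corth(\phi_\cC)&=\bigl\{f\in\L^2(\mu):\ f\leq\phi_\cC\ \ \mu\text{--a.e.}\bigr\},\\
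\Phi(x,y)(u)&=\phi_{r(x,[y])}(u)=\max_{y'\in[y]}\bigl\langle r(x,y'),u\bigr\rangle.
\end{align*}
The function $\Phi(x,y)$ is continuous on $\cS$, so it lies in $\L^2(\mu)$. A half-space is a set $\{f\in\L^2(\mu):\langle\psi,f\rangle\leq\beta\}$ with $\psi\in\L^2(\mu)$ and $\beta\in\R$. It is \emph{one-shot $\Phi$--approachable} if there is an $x$ such that it contains $\Phi(x,y)$ for all $y$. Allowing $\psi=0$ makes no difference below.

We say that $\mu$ \emph{determines} $\cC$ if every $\omega\in\R^d$ with $\langle\omega,u\rangle\leq\phi_\cC(u)$ for $\mu$--almost all $u$ belongs to $\cC$. \citet{MPS} take for $\mu$ the Lebesgue measure on $\cS$ and reduce to the case of a compact $\cC$. This measure determines every non-empty compact convex set, since both sides of the inequality are then continuous in $u$.

\begin{theorem}
\label{th:main}
Let $(r,H)$ be any game, $\cC\subseteq\R^d$ a non-empty closed convex set, and $\mu$ a measure that determines $\cC$. Then $\cC$ is $(r,H)$--approachable if and only if every half-space containing $\Corth(\phi_\cC)$ is one-shot $\Phi$--approachable.
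\end{theorem}

\begin{proof}
Let $\Lambda$ be the convex set of the pairs $\lambda=(\psi,\beta)$ whose half-space contains $\Corth(\phi_\cC)$, and put
\[
G(x,y,\lambda)=\bigl\langle\psi,\Phi(x,y)\bigr\rangle-\beta.
\]
The set $\Corth(\phi_\cC)$ is closed and convex, so it is the intersection of these half-spaces. Since $\mu$ determines $\cC$,
\begin{equation}
\label{eq:lift}
r(x,[y])\subseteq\cC
\ \iff\ \Phi(x,y)\in\Corth(\phi_\cC)
\ \iff\ \forall\lambda\in\Lambda,\ G(x,y,\lambda)\leq0.
\end{equation}

The set $\Corth(\phi_\cC)$ contains $\langle c,\cdot\rangle$ for $c\in\cC$ and is stable under subtraction of non-negative functions. Therefore $\psi\geq0$ for all $(\psi,\beta)\in\Lambda$. For each $u\in\cS$, the number $\Phi(x,y)(u)$ is convex and $M$--Lipschitz in $x$ for the $\ell^1$--norm, as a maximum of such functions. It is concave in $y$ because $t[y]+(1-t)[y']\subseteq[ty+(1-t)y']$ for $0\leq t\leq1$. Hence $G$ is convex and continuous in $x$, concave in $y$, and linear in $\lambda$.

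We apply Lemma~\ref{lm:minimax} first with $y$ fixed, then with $\lambda$ fixed:
\begin{align*}
&\forall y,\ \exists x,\ \forall\lambda,\quad G(x,y,\lambda)\leq0\\
\Longleftrightarrow\quad&\forall y,\ \forall\lambda,\ \exists x,\quad G(x,y,\lambda)\leq0\\
\Longleftrightarrow\quad&\forall\lambda,\ \exists x,\ \forall y,\quad G(x,y,\lambda)\leq0.
\end{align*}
By~\eqref{eq:lift} and Proposition~\ref{pr:dual}, the first line says that $\cC$ is approachable. The last line is the primal condition.
\end{proof}

\subsection*{The case of unbounded sets}

Theorem~3 of \citet{MPS} is stated for all closed convex sets, and its proof begins by replacing $\cC$ with its intersection with the convex hull of the payoffs. This truncation leaves~\eqref{eq:dual} unchanged and produces a compact set. With that convention, Theorem~\ref{th:main} gives their result for every closed convex set. (If the set is empty, it is not approachable. The primal condition fails too, since the empty orthant lies in a half-space that misses the bounded range of $\Phi$.)

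The truncation does change $\phi_\cC$. The next proposition settles what happens without it: the statement remains true for sets containing no line, and for the other proper subsets of $\R^d$ the measure has to be changed.

\begin{proposition}
Let $\cC\neq\R^d$ be a non-empty closed convex set, and let $E$ be the linear span of $\cB=\{u\in\R^d:\phi_\cC(u)<+\infty\}$.
\begin{enumerate}
\item The Lebesgue measure on the unit sphere of $E$ determines $\cC$.
\item If $\cC$ contains no line, then $E=\R^d$. Thus Theorem~\ref{th:main} applies with the Lebesgue measure on $\cS$.
\item If $\cC$ contains a line and $\mu$ is the Lebesgue measure on $\cS$, then the equivalence in Theorem~\ref{th:main} fails in some game.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\omega\notin\cC$. The set $U=\{u\in\R^d:\phi_\cC(u)<\langle\omega,u\rangle\}$ is a non-empty convex cone contained in $E$. If $u\in U$ and $b\in\cB$, then $u+tb\in U$ for small $t>0$, by sublinearity of $\phi_\cC$. So $U$ spans $E$, and therefore has non-empty interior in $E$. It meets the unit sphere of $E$ in a set of positive measure, which proves the first point.

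The set $\cC$ is defined by the inequalities $\langle\cdot,u\rangle\leq\phi_\cC(u)$ for $u\in\cB$. It is thus invariant under translation by $E^\perp$, which proves the second point.

Finally, if $\cC$ contains a line with direction $v$, then $\phi_\cC=+\infty$ outside $v^\perp$, hence almost everywhere. The orthant is all of $\L^2(\mu)$, and the primal condition holds trivially. Yet $\cC$ is not approachable when $r$ is a constant outside $\cC$.
\end{proof}

\begin{remark}
A single lifted space can serve for all closed convex sets without truncation. Replace $\L^2(\mu)$ by the space of continuous functions on $\cS$, with the supremum norm and the pointwise order, and let $\psi$ range over its continuous linear forms. Then~\eqref{eq:lift} holds for every non-empty closed convex $\cC$, and the proof of Theorem~\ref{th:main} is unchanged.
\end{remark}

\subsection*{The cases of orthants and polytopes}

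Let $\cC=\{\omega:\omega\preccurlyeq a\}$ and let $\mu$ be the counting measure on the canonical basis of $\R^d$, which determines $\cC$. Then $\L^2(\mu)=\R^d$ and $\Corth(\phi_\cC)=\cC$. Moreover, $\Phi(x,y)$ is the coordinate-wise maximum, or upper-right corner, of $r(x,[y])$. In this case Theorem~\ref{th:main} is Theorem~2 of \citet{MPS}.

If $\cC=\{\omega:T(\omega)\preccurlyeq0\}$ for an affine map $T$, then condition~\eqref{eq:dual} for $r$ and $\cC$ is the same as condition~\eqref{eq:dual} for $T\circ r$ and the negative orthant. Their Corollary~2 on polytopes follows.

\section*{Appendix}

\subsection*{The standard proofs of Lemmas~\ref{lm:minimax} and~\ref{lm:blackwell}}

Neither argument is new. For the second, see also \citet[Theorem~II.4.3]{MSZ}.

\begin{proof}[Proof of Lemma~\ref{lm:minimax}]
The implication from right to left is clear. Suppose that the right-hand side fails. By compactness there are $z_1,\dots,z_m$ such that $\max_kG(x,z_k)>0$ for all $x$. The closed convex set
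\[
\bigl\{\bigl(G(x,z_k)\bigr)_{k\leq m}:\ x\in X\bigr\}+\R_+^m
\]
then misses the origin, so some linear form $\langle p,\cdot\rangle$ is positive on it. Necessarily $p\succcurlyeq0$ and $p\neq0$, and we normalize $p$ to have sum $1$. By concavity, $z=\sum_kp_kz_k$ satisfies $G(x,z)>0$ for all $x$, so the left-hand side fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:blackwell}]
From $S_{n+1}\preccurlyeq S_n^++V_{n+1}$ we get $\|S_{n+1}^+\|\leq\|S_n^++V_{n+1}\|$, and thus
\[
\E_n\|S_{n+1}^+\|^2\leq\|S_n^+\|^2+B^2.
\]
Since $(n+1)^{-2}+(n+1)^{-1}\leq n^{-1}$, the sequence $W_n=\|S_n^+\|^2/n^2+B^2/n$ is a non-negative supermartingale, with $\E W_N\leq2B^2/N$. The maximal inequality for non-negative supermartingales gives $\P\{\exists\,n\geq N:W_n\geq1\}\leq\E W_N$. Finally, $W_n<1$ implies $\overline V_n\prec1$.
\end{proof}

\end{document}
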